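\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\QEDB}{\hfill\ensuremath{\blacksquare}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}}

\title{THE OPTIMAL RATE--ACCURACY TRADE-OFF OF LINEAR ONE-VECTOR METHODS FOR ASYNCHRONOUS MULTI-AGENT OPTIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent optimization in which agents wake up independently at random, read the latest message of each neighbor, and broadcast one vector. We show that this format imposes a power-law trade-off between speed and accuracy. Suppose that no agent is adjacent to all others and that every agent is idle with probability at least $q$ per iteration. If a method is linear and time-invariant on quadratic costs, and its root-mean-square error is at most $Ce^{-\delta t}+\eps$, then $\eps\ge c\,q\,\delta^{3/2}/C$. The constant $c>0$ depends only on the number of agents, whatever the local memory. The exponent $3/2$ is optimal: for known activation probabilities, we give a method in the same format that attains it on every connected network, for smooth strongly convex costs plus a nonsmooth convex regularizer. Hence, within this class and with bounded overshoot, accuracy $\eps$ takes on the order of $\eps^{-2/3}$ iterations, up to one logarithmic factor.
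\end{abstract}

\section{Introduction}
Many tasks in distributed learning and estimation ask a network of $m$ agents to solve
\begin{gather}
\underset{\hat w\in\R^d}{\text{minimize}}\ \bigg\{\sum_{i=1}^m f_i(\hat w)+g(\hat w)\bigg\},\label{prob}
\end{gather}
where the smooth and strongly convex cost $f_i$ is known only to agent $i$, and the convex regularizer $g$ is held by one agent $l$. When the agents are synchronized and $g=0$, broadcasting one vector per agent and iteration suffices for linear convergence \cite{admm,extra}. Li, Voulgaris, and Freris \cite{source} proposed L-BFGS--ADMM, which keeps this message format but drops synchronization: an active agent reads a buffer holding the latest vector of each neighbor, takes a quasi-Newton step, and broadcasts its new estimate. We ask how fast and how accurate a method in this format can be.

The exact asynchronous methods that we know of use more information. They exchange edge multipliers \cite{arock,tripd} or running sums \cite{sonata}, or they process every message received \cite{appg}. The method of \cite{heal} tolerates lost messages, but its agents update synchronously. Penalty methods do fit the format \cite{asynn,delay}. With a constant step, however, they stop at an error floor. For decentralized gradient descent, both the floor and the rate $\delta$ are of the order of the step \cite{dgd}, which gives $\mathcal O(\eps^{-1}\log(1/\eps))$ iterations for accuracy $\eps$. On the negative side, broadcast gossip is known to miss the average \cite{gossip}, and Hendrickx and Tsitsiklis \cite{anon} proved that anonymous agents cannot average exactly by asynchronous broadcasts. These are the closest limitations known to us. The first concerns one algorithm, and the second is qualitative and rests on anonymity. The oracle lower bounds of \cite{scaman} grow only logarithmically in $1/\eps$.

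\noindent\textbf{Contributions}: (i) On every network in which no agent is adjacent to all others, we prove that a linear time-invariant one-vector method with rate $\delta$ and bounded overshoot has an error floor $\Omega(\delta^{3/2})$, as soon as all agents are idle with positive probability. The agents may know the network, the activation probabilities and all Hessians, and their memory is unlimited. (ii) For known activation probabilities, we propose a method for (\ref{prob}) whose floor is $\mathcal O(\delta^{3/2})$. It broadcasts only the local estimate and evaluates one gradient per activation. (iii) This lowers the exponent of $1/\eps$ in the iteration count from the value $1$ of penalty methods to $2/3$, and shows that no method of the class lowers it further. Our bounds match in their dependence on $\delta$. We do not optimize the dependence on the network or on the condition number.

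\section{Preliminaries}
\subsection{Problem formulation}
The agents are the vertices of a connected undirected graph $\mathcal G$ on $\{1,\dots,m\}$, $m\ge2$, and $\Nb_i$ is the set of neighbors of $i$. A vertex is \emph{universal} if it is adjacent to all others. Agent $i$ is active at iteration $t$ if $\chi_i^t=1$, where the $\chi_i^t$ are independent Bernoulli variables with means $p_i>0$. We set
\[
p_{\min}:=\min_i p_i,\qquad q:=\min_i\,(1-p_i).
\]
Active agents work in parallel. Each reads the latest messages that its neighbors sent before iteration $t$, updates its state, and broadcasts a vector in $\R^d$. All buffers start at zero.

Local vectors are stacked into columns in $\R^{md}$. We write $\Pi_k$ for the projector onto the $k$-th block, and $J:=\frac1m\one\one^\top\otimes I_d$ for the averaging matrix. Norms are Euclidean or spectral.

\subsection{Linear one-vector methods}
The lower bound uses only very simple instances. Fix $Q_1,\dots,Q_m\succ0$ with mean $\bar Q$, and let
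\begin{gather}
f_i(w)=\tfrac12w^\top Q_iw-b_i^\top\bar Qw,\qquad g=0,\label{test}
\end{gather}
where only $b_i\in\R^d$ is private. The solution is the mean of the $b_i$, so the stacked output should approach $Jb$.

\head{Definition 1}. In a \emph{linear one-vector method}, agent $i$ has a state $s_i$ in a real vector space of any dimension. Its initial state is $E_ib_i$, its message is $\Gamma_is_i\in\R^d$, and its output is $x_i=Y_is_i\in\R^d$. When active, it performs
\begin{gather}
s_i\leftarrow A_is_i+\sum_{j\in\Nb_i}B_{ij}\Gamma_js_j .\label{lin}
\end{gather}
All maps are linear and independent of $t$ and $b$, and $\Gamma_iE_i=0$.

\medskip
The last condition expresses that buffers start at zero. The maps may depend on $\mathcal G$, on all $p_j$ and $Q_j$, and on the target accuracy. The state may contain $b_i$ and everything that the agent has read. Classes of stationary linear iterations are a familiar setting for lower bounds \cite{scli}. Here the definition excludes counters and handshakes, with which the agents could run a synchronizer \cite{sync} and thus restore coordination.

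\head{Lemma 1}. Consider Algorithm 2 of \cite{source} with penalties $\mu_z,\mu_\theta$, shift $\epsilon_0$, initial Hessian estimate $\gamma_0I$, and any memory length, where pairs with a zero step are skipped. Suppose that $a_i:=\gamma_0-\mu_z|\Nb_i|-\delta_{il}\mu_\theta-\epsilon_0>0$ for all $i$, where $\delta_{il}$ is the Kronecker symbol. On (\ref{test}) with $Q_i=a_iI$, this algorithm is a linear one-vector method.

\noindent\textit{Proof}: See the Appendix.

\section{Proposed Method}
Let $M_f$ be the smoothness constant of the local costs and $\kappa$ their condition number (Assumption 1 below). In Algorithm \ref{alg}, agent $i$ stores its estimate $w_i$ and a moving average $z_i$ of that estimate. Agent $l$ also stores a multiplier $y$. The parameters are
\begin{gather}
\beta=\frac{p_{\min}}{2m},\qquad \gamma=K\omega^2,\qquad \eta=\frac{\gamma^2}{\omega}=\sqrt K\,\gamma^{3/2},\label{par}
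\end{gather}
where $K\ge1$ is a constant and the small number $\omega>0$ sets the accuracy.

\begin{algorithm}[t]
\caption{One-vector method with local momentum}\label{alg}
\textbf{Initialization}: $w_i=z_i=0$ for all $i$, and $y=0$.
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\For{each active agent $i$, in parallel}
\State Read the buffered vectors $w_j$, $j\in\Nb_i$
\State $v_i\leftarrow\frac{\omega}{\gamma}(w_i-z_i)$
\State $r_i\leftarrow-2v_i-\frac1{M_f}\nabla f_i(w_i)$
\If{$i=l$}
\State $\varphi\leftarrow8\kappa\big(\mathbf{prox}_{g/(mM_f)}(w_l+v_l-y)-w_l-v_l\big)$
\State $r_l\leftarrow r_l+m(y+\varphi)$
\State $y\leftarrow y+\frac{\gamma}{p_l}\varphi$
\EndIf
\State $z_i\leftarrow z_i+\frac{\gamma}{p_i}v_i$
\State $w_i\leftarrow w_i+\frac1{p_i}\big(\gamma v_i-\beta\sum_{j\in\Nb_i}(w_i-w_j)+\eta r_i\big)$
\State Send $w_i$ to all neighbors
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

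The pair $(w_i,z_i)$ implements inertia with Hessian-driven damping in first-order form, an idea due to Alvarez, Attouch, Bolte, and Redont \cite{din}. The treatment of $g$ through a Lipschitz multiplier update is in the spirit of \cite{pal}. On the instances (\ref{test}), Algorithm \ref{alg} is a linear one-vector method.

\head{Remark 1}: The scaling (\ref{par}) can be understood as follows. The network average moves at rate $\gamma$, and the disagreement at rest is of order $\eta=\gamma^2/\omega$, so a large $\omega$ is desirable. Random activation, however, perturbs the velocities $v_i$ with a relative variance of order $\omega^2$ per iteration. The damping $\gamma$ has to absorb this noise, which limits $\omega$ to the order $\sqrt\gamma$. Theorem 1 shows that a different linear design cannot do better.

\section{Convergence analysis}
\head{Assumption 1}. Each $f_i$ is $m_f$-strongly convex with an $M_f$-Lipschitz gradient, where $m_f>0$, and $\kappa:=M_f/m_f$. The function $g$ is closed, convex, and proper.

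\medskip
We begin with the algebraic fact behind the lower bound. For an invertible $V\in\R^{md\times md}$, define
\[
\cond(V):=\sum_{j=1}^m\norm{V^{-1}\Pi_jV}.
\]
This is a block version of Skeel's condition number \cite{skeel}. It does not change when the block rows of $V$ are rescaled.

\head{Lemma 2}. Let $\mathcal G$ have no universal vertex. Let $V,H,W_1,\dots,W_m\in\R^{md\times md}$ satisfy $\norm{H-J}<1/m$ and, for all $k$,
\[
W_kV=H\Pi_k-\Pi_kH,\qquad W_k\Pi_j=0\quad\text{for } j\notin\Nb_k\cup\{k\}.
\]
Then $V$ is invertible and $\norm{H-J}\,\cond(V)\ge1/\sqrt m$.

\noindent\textit{Proof}: See the Appendix.

\medskip
We will take $H$ and $V$ to be time averages of the maps from the data to the expected outputs and messages. Lemma 2 then says that accurate outputs require ill-conditioned messages. Under random activation, ill conditioning shows up as output variance, and this limits $\cond(V)$ to the order $C\delta^{-3/2}/q$.

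\head{Theorem 1}. For every $m$ there is a constant $c_m>0$ with the following property. Let $\mathcal G$ have no universal vertex, and let $C\ge1$, $\delta\in(0,1]$, $\eps\ge0$. If a linear one-vector method satisfies
\begin{gather}
\big(\Ex\norm{x^t-Jb}^2\big)^{1/2}\le\big(Ce^{-\delta t}+\eps\big)\norm b\qquad\text{for all } t\ge0,\ b\in\R^{md},\label{guar}
\end{gather}
then
\[
\eps\ \ge\ c_m\,\frac{q\,\delta^{3/2}}{C}.
\]
\textit{Proof}: See the Appendix.

\medskip
For the matching upper bound, let $w^\star$ be the solution of (\ref{prob}) and set $D_\star:=\norm{w^\star}+\max_i\norm{\nabla f_i(w^\star)}/M_f$.

\head{Theorem 2}. Let Assumption 1 hold and let $\mathcal G$ be connected. There are constants $K,C\ge1$ and $\omega_0>0$, depending only on $\mathcal G$, $p_{\min}$ and $\kappa$, such that for every $\omega\in(0,\omega_0]$ the iterates of Algorithm \ref{alg} satisfy
\[
\big(\Ex\norm{w^t-\one\otimes w^\star}^2\big)^{1/2}\le C\big(e^{-\delta t}+\delta^{3/2}\big)D_\star\quad\text{for all } t\ge0,\qquad \delta:=\frac{\gamma}{32\kappa}.
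\]
\textit{Proof}: See the Appendix.

\medskip
On (\ref{test}) we have $D_\star\le3\norm b$. For $q>0$ the two theorems therefore match up to a factor that is independent of $\delta$. They also determine the iteration count up to a logarithm.

\head{Corollary 1}. Let $\mathcal G$ have no universal vertex. Suppose that the root-mean-square error of a linear one-vector method is at most $C\norm b$ at all times, where $C\ge1$, and at most $\eps\norm b$ from iteration $T\ge1$ on. Then
\[
T\ge\Big(\frac{c_m\,q}{e\,C\,\eps}\Big)^{2/3}.
\]
Conversely, under the assumptions of Theorem 2, Algorithm \ref{alg} can be tuned so that its root-mean-square error is $\mathcal O(D_\star)$ at all times and at most $\eps D_\star$ after $\mathcal O(\eps^{-2/3}\log(1/\eps))$ iterations, as $\eps\to0$.

\noindent\textit{Proof}: In the first part, (\ref{guar}) holds with $eC$ in place of $C$ and with $\delta=1/T$. In the second part, take $\delta$ to be a small multiple of $\eps^{2/3}$. \QEDB

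\head{Remark 2}: Neither the condition on the graph nor $q>0$ can be dropped. If a universal vertex exists, the other agents can send their $b_i$ and that vertex can send the mean. If all $p_i=1$, decentralized ADMM converges linearly to the exact solution \cite{admm}.

\head{Remark 3}: Linearity can be relaxed to differentiability. Consider a time-invariant method with finite-dimensional states and zero initial messages. Suppose that it stays at the zero state when $b=0$, and that its initialization, update, message and output maps are differentiable there. If (\ref{guar}) holds for all small $b$, then it holds for the linearized method, because the expectation at time $t$ is a finite sum. Theorem 1 thus applies.

\head{Remark 4}: By Lemma 1 and the case $\eps=0$ of Theorem 1, Algorithm 2 of \cite{source} cannot converge linearly in mean square to the solution on all the instances of Lemma 1, when $q>0$ and no vertex is universal. The asynchronous analysis in \cite{source} concerns an iteration that updates multipliers on edges. Its conclusion does not carry over to the buffered iteration with one multiplier per agent.

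\begin{thebibliography}{99}\small
\bibitem{admm} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, 2014.
\bibitem{extra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, 2015.
\bibitem{source} Y. Li, P. G. Voulgaris, and N. M. Freris, ``A communication efficient quasi-Newton method for large-scale distributed multi-agent optimization,'' arXiv:2201.03759, 2022.
\bibitem{arock} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``ARock: An algorithmic framework for asynchronous parallel coordinate updates,'' \emph{SIAM J. Sci. Comput.}, 2016.
\bibitem{tripd} P. Latafat, N. M. Freris, and P. Patrinos, ``A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization,'' \emph{IEEE Trans. Autom. Control}, 2019.
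\bibitem{sonata} Y. Tian, Y. Sun, and G. Scutari, ``Achieving linear convergence in distributed asynchronous multi-agent optimization,'' arXiv:1803.10359, 2018.
\bibitem{appg} J. Zhang and K. You, ``Fully asynchronous distributed optimization with linear convergence in directed networks,'' arXiv:1901.08215, 2019.
\bibitem{heal} I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, ``Self-healing first-order distributed optimization with packet loss,'' arXiv:2308.07246, 2023.
\bibitem{asynn} F. Mansoori and E. Wei, ``A fast distributed asynchronous Newton-based optimization algorithm,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{delay} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson, ``Delay-agnostic asynchronous distributed optimization,'' in \emph{Proc. IEEE CDC}, 2023.
\bibitem{dgd} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, 2016.
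\bibitem{gossip} T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, ``Broadcast gossip algorithms for consensus,'' \emph{IEEE Trans. Signal Process.}, 2009.
\bibitem{anon} J. M. Hendrickx and J. N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{scli} Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, ``On lower and upper bounds in smooth and strongly convex optimization,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{sync} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, 1985.
\bibitem{din} F. Alvarez, H. Attouch, J. Bolte, and P. Redont, ``A second-order gradient-like dissipative dynamical system with Hessian-driven damping,'' \emph{J. Math. Pures Appl.}, 2002.
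\bibitem{pal} N. K. Dhingra, S. Z. Khong, and M. R. Jovanovi\'c, ``The proximal augmented Lagrangian method for nonsmooth composite optimization,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{skeel} R. D. Skeel, ``Scaling for numerical stability in Gaussian elimination,'' \emph{J. ACM}, 1979.
\bibitem{boolean} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge Univ. Press, 2014.
\end{thebibliography}

\section{Appendix}
We prove the two lemmas first, then the lower bound, and finally the upper bound.

\head{Proof of Lemma 1}: On these instances, the gradient difference in every stored pair of \cite{source} equals $\gamma_0$ times the step. A BFGS update with such a pair leaves $\gamma_0I$ unchanged, so the two-loop recursion divides its input by $\gamma_0$. The proximal map of $g=0$ is the identity. Every update is therefore linear, with constant coefficients, in $b_i$, the local primal and dual variables, and the buffered vectors. The message is the local estimate, which starts at zero. \QEDB

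\medskip
For each $k$, fix an index $i_k\ne k$. Given $X_1,\dots,X_m\in\R^{md\times md}$, let $\mathcal S(X_\bullet)$ be the matrix whose $k$-th block row is $m$ times the $i_k$-th block row of $X_k$. Then $\mathcal S$ is linear, its norm is bounded in terms of $m$, and
\begin{gather}
\mathcal S(X_\bullet V)=\mathcal S(X_\bullet)V,\qquad \mathcal S(H\Pi_\bullet-\Pi_\bullet H)=\mathbf{Blkdiag}[\,mH_{i_kk}\,].\label{S}
\end{gather}
For $H=J$, the last matrix is the identity.

\head{Proof of Lemma 2}: Since $\norm{mH_{i_kk}-I}<1$, the matrix $\Lambda:=\mathbf{Blkdiag}[mH_{i_kk}]$ is invertible. By (\ref{S}), $\mathcal S(W_\bullet)V=\Lambda$, so $V^{-1}=\Lambda^{-1}\mathcal S(W_\bullet)$.

Fix $j$. As $j$ is not universal, there is a $k$ with $j\notin\Nb_k\cup\{k\}$. Then $W_k\Pi_j=0$, and the formula for $V^{-1}$ gives $\Pi_kV^{-1}\Pi_j=0$. Multiplying $W_kV=H\Pi_k-\Pi_kH$ by $V^{-1}\Pi_j$ on the right, we get $\Pi_kHV^{-1}\Pi_j=0$. All block rows of $J$ are equal, whence
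\[
\norm{JV^{-1}\Pi_jV}=\sqrt m\,\norm{\Pi_k(J-H)V^{-1}\Pi_jV}\le\sqrt m\,\norm{H-J}\,\norm{V^{-1}\Pi_jV}.
\]
Sum over $j$, and use $\sum_jV^{-1}\Pi_jV=I$ and $\norm J=1$. \QEDB

\medskip
We now fix a linear one-vector method. Let $E,\Gamma,Y$ be the block-diagonal maps with blocks $E_i,\Gamma_i,Y_i$, and let $P_k$ be the projector onto the state of agent $k$. Let $D_ks$ be $p_k$ times the change of the global state $s$ caused by activating agent $k$ alone. With $M:=I+\sum_kD_k$ and $\xi_k^t:=\chi_k^t/p_k-1$, the method reads
\begin{gather}
s^{t+1}=\Big(M+\sum_k\xi_k^tD_k\Big)s^t,\qquad s^0=Eb,\qquad x^t=Ys^t.\label{dyn}
\end{gather}
We have $D_k=P_k(M-I)$. For $j\in\Nb_k$, (\ref{lin}) gives $D_kP_j=\hat B_{kj}\Gamma$, where $\hat B_{kj}$ applies $p_kB_{kj}$ to the $j$-th block of a vector in $\R^{md}$ and places the result in the state of agent $k$. For $j\notin\Nb_k\cup\{k\}$, we have $D_kP_j=0$. Define the following $md\times md$ matrices, where $j\in\Nb_k$ and all time indices are nonnegative integers:
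\begin{align*}
H(t)&:=YM^tE, & V(t)&:=\Gamma M^tE,\\
F_k(\sigma,\tau)&:=YM^\sigma D_kM^\tau E, & G_{kj}(\sigma,\tau)&:=YM^\sigma D_kD_jM^\tau E,\\
h_{kj}(\sigma)&:=YM^\sigma\hat B_{kj}, & U_k(\sigma)&:=\sum_{j\in\Nb_k}\big(h_{jk}(\sigma)-h_{kj}(\sigma)\big).
\end{align*}
Let $W_k(n):=\sum_{\sigma<n}U_k(\sigma)$. Since $h_{kj}(\sigma)=h_{kj}(\sigma)\Pi_j$, we have $W_k(n)\Pi_j=0$ for $j\notin\Nb_k\cup\{k\}$.

\head{Lemma 3}. The following identities hold:
\begin{align}
\sum_{\sigma+\tau=t-1}U_k(\sigma)V(\tau)&=H(t)\Pi_k-\Pi_kH(t),\label{I1}\\
W_k(n)V(\tau)&=H(n)\Pi_k-\Pi_kH(\tau)+\sum_{\tau'<\tau}F_k(n,\tau')-\sum_{\sigma<n}F_k(\sigma,\tau),\label{I2}\\
h_{kj}(\sigma)V(\tau)&=\sum_{\tau'<\tau}G_{kj}(\sigma,\tau').\label{I3}
\end{align}

\head{Proof of Lemma 3}: First,
\[
MP_k-P_kM=\sum_{j\ne k}(D_jP_k-D_kP_j)=\sum_{j\in\Nb_k}(\hat B_{jk}-\hat B_{kj})\Gamma .
\]
Hence $Z(\sigma,\tau):=YM^\sigma P_kM^\tau E$ satisfies
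\[
Z(\sigma+1,\tau)-Z(\sigma,\tau+1)=U_k(\sigma)V(\tau),\qquad Z(\sigma,\tau+1)-Z(\sigma,\tau)=F_k(\sigma,\tau),
\]
with $Z(\sigma,0)=H(\sigma)\Pi_k$ and $Z(0,\tau)=\Pi_kH(\tau)$. Summing the first relation over $\sigma+\tau=t-1$ gives (\ref{I1}), also for $t=0$. Adding the two relations and summing over $\sigma<n$ gives
\[
W_k(n)V(\tau)+\sum_{\sigma<n}F_k(\sigma,\tau)=Z(n,\tau)-Z(0,\tau).
\]
Since $Z(n,\tau)=Z(n,0)+\sum_{\tau'<\tau}F_k(n,\tau')$, this is (\ref{I2}). Finally, $D_kD_j=D_kP_j(M-I)=\hat B_{kj}\Gamma(M-I)$, so $G_{kj}(\sigma,\tau)=h_{kj}(\sigma)(V(\tau+1)-V(\tau))$. As $V(0)=\Gamma E=0$, (\ref{I3}) follows. \QEDB

\medskip
The next lemma is the only place where randomness enters. It uses the Fourier expansion with respect to a biased product measure \cite{boolean}.

\head{Lemma 4}. Suppose that $q>0$ and that (\ref{guar}) holds, and put $\varrho(t):=Ce^{-\delta t}+\eps$. Then $\norm{H(t)-J}\le\varrho(t)$. Moreover, let real coefficients satisfy $|\alpha(\sigma,\tau)|\le\alpha_{\sigma+\tau}$, with $\Sigma:=\sum_t\alpha_t\sqrt{t+1}\,\varrho(t)<\infty$. Then
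\[
\Big\lVert\sum_{\sigma,\tau}\alpha(\sigma,\tau)F_k(\sigma,\tau)\Big\rVert\le\frac{\Sigma}{\sqrt q},\qquad
\Big\lVert\sum_{\sigma,\tau}\alpha(\sigma,\tau)G_{kj}(\sigma,\tau)\Big\rVert\le\frac{\Sigma}{q}.
\]

\head{Proof of Lemma 4}: Fix a unit vector $b$. By (\ref{dyn}), $x^t-Jb$ is a multilinear polynomial in the variables $\xi_k^\tau$. These are independent and centered, with variances $(1-p_k)/p_k\ge q$, so distinct monomials are orthogonal. The constant term is $(H(t)-J)b$, which proves the first claim.

Let $\sigma+\tau=t$. The coefficient of $\xi_k^\tau$ in $x^{t+1}$ is $F_k(\sigma,\tau)b$, and the coefficient of $\xi_k^{\tau+1}\xi_j^\tau$ in $x^{t+2}$ is $G_{kj}(\sigma,\tau)b$. Since $\varrho$ is decreasing, Bessel's inequality gives
\[
q\sum_{\sigma+\tau=t}\norm{F_k(\sigma,\tau)b}^2\le\varrho(t)^2,\qquad q^2\sum_{\sigma+\tau=t}\norm{G_{kj}(\sigma,\tau)b}^2\le\varrho(t)^2 .
\]
Each sum has $t+1$ terms. Apply the Cauchy--Schwarz inequality for each $t$, and sum over $t$. \QEDB

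\head{Proof of Theorem 1}: We may assume $q>0$. In this proof, the constants in $\mathcal O(\cdot)$ depend only on $m$. We first choose $c_0\in(0,1)$ small enough that every $\mathcal O(c_0)$ term below has norm at most $1/2$. We then choose a small $c\le c_0^2/4$. Both depend only on $m$.

Suppose that $\eps<cq\delta^{3/2}/C$. Increasing $\eps$ preserves (\ref{guar}), so we may assume
\begin{gather}
\eps=cq\delta^{3/2}/C\le c .\label{eps}
\end{gather}
Let $T:=\lceil\delta^{-1}\ln(C/\eps)\rceil$. Then $2\le T\le2\delta^{-1}\ln(C/\eps)$, and $\varrho(t)\le2\eps$ for $t\ge T$. Using (\ref{eps}) and the bound $x\ln^{3/2}(1/x)\le1/2$ on $(0,1)$, we obtain
\begin{gather}
\eps^2T^{3/2}\le2^{3/2}cq\,\frac{\eps}{C}\ln^{3/2}\frac C\eps\le2cq .\label{T}
\end{gather}
Put $\theta_R:=\eps\sqrt{R/q}$, so that $\theta_R\ge\eps$ for $R\ge1$. By (\ref{T}), $\theta_T\le c_0$. Hence there is an $N\in\{T,2T,4T,\dots\}$ with $c_0/2<\theta_N\le c_0$. For this $N$,
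\begin{gather}
\frac{C\delta^{-3/2}}{N}\le\frac{cq}{\eps}\cdot\frac{4\eps^2}{c_0^2q}\le\eps .\label{N}
\end{gather}
We will also use $\sum_t\sqrt{t+1}\,e^{-\delta t}=\mathcal O(\delta^{-3/2})$.

\emph{Step 1: the messages change little between times $T$ and $N$.}
Let $V^{[R]}$ and $W_k^{[R]}$ be the averages of $V(\cdot)$ and $W_k(\cdot)$ over the integers in $[R,2R)$. Take $T\le R\le N$ and $R'\in\{R,2R\}$, and average (\ref{I2}) over $n\in[R,2R)$ and $\tau\in[R',2R')$. Every $F_k(\sigma,\tau)$ that appears has $R\le\sigma+\tau<6R$ and a coefficient of size at most $2/R$. By Lemma 4,
\[
W_k^{[R]}V^{[R']}=J\Pi_k-\Pi_kJ+\mathcal O(\theta_R).
\]
Applying $\mathcal S$ gives
\begin{gather}
\mathcal S(W_\bullet^{[R]})\,V^{[R']}=I+\mathcal O(\theta_R).\label{inv}
\end{gather}
Both factors are square, hence invertible. Comparing $R'=R$ with $R'=2R$ yields $V^{[2R]}=V^{[R]}(I+\mathcal O(\theta_R))$. Along $R=T,2T,\dots,N$, the $\theta_R$ form a geometric sequence with sum $\mathcal O(c_0)$. Therefore
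\begin{gather}
V^{[N]}=V^{[T]}\big(I+\mathcal O(c_0)\big).\label{chain}
\end{gather}

\emph{Step 2: the conditioning at time $T$ is limited.}
By (\ref{inv}), $(V^{[T]})^{-1}=(I+\mathcal O(c_0))\,\mathcal S(W_\bullet^{[T]})$. Thus $\cond(V^{[T]})=\mathcal O(\max_{k,j}\norm{W_k^{[T]}\Pi_jV^{[T]}})$. The matrix $U_k(\sigma)\Pi_j$ is a signed sum of at most $m$ matrices $h_{ij}(\sigma)$. By (\ref{I3}), $W_k^{[T]}\Pi_jV^{[T]}$ is then a sum of at most $m$ expressions $\sum_{\sigma,\tau<2T}\alpha(\sigma,\tau)G_{ij}(\sigma,\tau)$ with $|\alpha|\le1$. Lemma 4, (\ref{eps}) and (\ref{T}) give
\begin{gather}
\cond(V^{[T]})=\mathcal O\Big(\frac{C\delta^{-3/2}+\eps T^{3/2}}{q}\Big)=\mathcal O\Big(\frac c\eps\Big).\label{condT}
\end{gather}

\emph{Step 3: geometric averages satisfy the hypotheses of Lemma 2.}
Let $\lambda:=1-1/N$ and $\pi_t:=\lambda^t/N$, and define
\[
\tilde H:=\sum_t\pi_tH(t),\qquad\tilde V:=\sum_t\pi_tV(t),\qquad\tilde W_k:=\sum_n\pi_nW_k(n)=\sum_\sigma\lambda^{\sigma+1}U_k(\sigma).
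\]
These series converge absolutely. Indeed, by (\ref{I3}) and Lemma 4, the matrices $h_{kj}(\sigma)V^{[T]}$ and $\mathcal S(W_\bullet^{[T]})V(\tau)$ grow at most polynomially in $\sigma$ and $\tau$. Since $V^{[T]}$ and $\mathcal S(W_\bullet^{[T]})$ are invertible, the same holds for $h_{kj}(\sigma)$ and $V(\tau)$.

Multiplying (\ref{I1}) by $\pi_t$ and summing over $t$ gives the exact relation
\begin{gather}
\tilde W_k\tilde V=\tilde H\Pi_k-\Pi_k\tilde H.\label{exact}
\end{gather}
By Lemma 4 and (\ref{N}), $\norm{\tilde H-J}\le\eps+2C/(\delta N)\le3\eps$, which is below $1/m$ for small $c$. Lemma 2 now gives
\begin{gather}
\cond(\tilde V)\ge\frac1{3\sqrt m\,\eps}.\label{condlow}
\end{gather}

\emph{Step 4: comparison of the two averages.}
Average (\ref{I2}) with weights $\pi_n$ in $n$ and uniformly over $\tau\in[N,2N)$. Every $F_k(\sigma,\tau)$ that appears has $\tau<2N$ and a coefficient of size at most $2\lambda^\sigma/N\le32\lambda^{\sigma+\tau}/N$, where we used $\lambda^{-2N}\le16$. By Lemma 4 and (\ref{N}), these terms contribute
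\[
\mathcal O\Big(\frac{C\delta^{-3/2}+\eps N^{3/2}}{N\sqrt q}\Big)=\mathcal O(\theta_N).
\]
Hence $\mathcal S(\tilde W_\bullet)V^{[N]}=I+\mathcal O(c_0)$. On the other hand, (\ref{exact}) gives $\mathcal S(\tilde W_\bullet)\tilde V=I+\mathcal O(\eps)$. Together with (\ref{chain}), these relations show that $\tilde V=V^{[T]}X$ with $X=I+\mathcal O(c_0)$. By (\ref{condT}),
\[
\cond(\tilde V)\le\norm X\,\norm{X^{-1}}\,\cond(V^{[T]})=\mathcal O(c/\eps).
\]
For small enough $c$, this contradicts (\ref{condlow}). The theorem follows with $c_m=c$. \QEDB

\medskip
We turn to Algorithm \ref{alg}. From here on, the constants in $\mathcal O(\cdot)$ depend only on $\mathcal G$, $p_{\min}$ and $\kappa$. In particular, they do not depend on $K$ or $\omega$. We assume $K\omega\le1$, so that $\eta\le\gamma\le\omega\le1$ and $\eta/\gamma=\gamma/\omega=K\omega$. A bar denotes the mean over agents, and $\Ex^t$ denotes expectation given the state at time $t$. Let $L$ be the Kronecker product of the graph Laplacian with $I_d$. Its eigenvalues are at most $m$. Let $\mu\in(0,1)$ be $\beta$ times its smallest positive eigenvalue. Define
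\[
\mathcal T(x):=x-\frac1{mM_f}\sum_i\nabla f_i(x),\qquad \mathcal P:=\mathbf{prox}_{g/(mM_f)},\qquad a^\star:=\mathcal T(w^\star),\qquad y^\star:=w^\star-a^\star .
\]
The map $\mathcal T$ is Lipschitz with constant $\rho:=1-1/\kappa$, the map $\mathcal P$ is nonexpansive, and $\mathcal P(a^\star)=w^\star$.

We regard $v=\frac\omega\gamma(w-z)$, $r$ and $\varphi$ as functions of the current state, whether or not an agent is active. Both $r$ and $\varphi$ are $\mathcal O(1)$-Lipschitz in $(w,v,y)$. At $(\one\otimes w^\star,0,y^\star)$ we have $\varphi=0$, and $r$ takes the value
\[
r_i^\star=-\nabla f_i(w^\star)/M_f+\delta_{il}\,my^\star,\qquad\text{with}\quad\textstyle\sum_ir^\star_i=0 .
\]
So there is a $w^\circ$ with zero mean such that $\beta Lw^\circ=\eta r^\star$, and $\norm{w^\circ}=\mathcal O(\eta D_\star)$. We split the state into slow and fast variables,
\[
u:=\bar w+\bar v,\qquad a:=u-y,\qquad e:=w-\one\otimes\bar w-w^\circ,\qquad\zeta:=z-\one\otimes\bar z-w^\circ,
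\]
with energies
\[
\Psi_s:=\norm{\bar w-w^\star}^2+\norm{a-a^\star}^2+\tfrac1{8\kappa}\norm{u-w^\star}^2,\qquad\Psi_f:=\norm e^2+\norm\zeta^2 .
\]

\head{Lemma 5}. There are constants $C_1,C_2\ge1$ and $\omega_1\in(0,1]$, depending only on $\mathcal G$, $p_{\min}$ and $\kappa$, such that whenever $K\ge1$ and $K\omega\le\omega_1$,
\begin{align}
\Ex^t\Psi_s^{t+1}&\le\Big(1-\frac\gamma{8\kappa}\Big)\Psi_s^t+C_1\Big(\frac{\omega^2}{\gamma^2}\norm{e^t}^2+\Psi_f^t+\gamma\eta^2D_\star^2\Big),\label{slow}\\
\Ex^t\Psi_f^{t+1}&\le(1-\omega)\Psi_f^t-\frac\mu2\norm{e^t}^2+C_2\gamma^2\big(\Psi_s^t+\eta^2D_\star^2\big).\label{fast}
\end{align}

\head{Proof of Lemma 5}: We omit the superscript $t$. Each variable of agent $i$ changes by $\chi_i/p_i$ times its block of the corresponding drift
\begin{gather}
d_z=\gamma v,\quad d_w=\gamma v-\beta Le+\eta(r-r^\star),\quad d_v=\gamma(r-r^\star)-\frac{\beta\omega}\gamma Le,\quad d_y=\gamma\varphi .\label{drift}
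\end{gather}
The conditional mean of each increment is thus its drift. Its second moment is at most $1/p_{\min}$ times the squared norm of the drift.

Let $\Delta:=\norm{w-\one\otimes\bar w}+\norm{v-\one\otimes\bar v}$. We have $v-\one\otimes\bar v=\frac\omega\gamma(e-\zeta)$, $\bar v=u-\bar w$ and $y=u-a$. Therefore
\begin{gather}
\Delta^2=\mathcal O\Big(\frac{\omega^2}{\gamma^2}\Psi_f+\eta^2D_\star^2\Big),\qquad \norm v+\norm{r-r^\star}+\norm\varphi=\mathcal O\big(\sqrt{\Psi_s}+\Delta\big).\label{lip}
\end{gather}

\emph{Slow variables.} The Laplacian terms have zero mean. So the drifts of $\bar w$ and $u$ are $\gamma\bar v+\eta\bar r$ and $\gamma(\bar v+\bar r)+\eta\bar r$, and the drift of $a$ is that of $u$ minus $\gamma\varphi$. The definitions of $r$ and $\varphi$ give
\[
\bar v+\bar r=\mathcal T(\bar w)-a+\varphi+\mathcal O(\Delta),\qquad\varphi=8\kappa(\mathcal P(a)-u)+\mathcal O(\Delta).
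\]
Up to an error $\mathcal O(\gamma\Delta+\eta\sqrt{\Psi_s})$, the drift of $(\bar w,a,u)$ is therefore $\gamma$ times the vector
\[
\big(\,u-\bar w,\ \ \mathcal T(\bar w)-a,\ \ \mathcal T(\bar w)-a+8\kappa(\mathcal P(a)-u)\,\big).
\]
Let $n_1,n_2,n_3$ be the norms of $\bar w-w^\star$, $a-a^\star$, $u-w^\star$, and let $S:=n_1^2+n_2^2+n_3^2\ge\Psi_s$. Half the derivative of $\Psi_s$ along this vector is at most
\[
-S+(n_1n_3+n_2n_3+\rho\,n_1n_2)+\frac{n_3(n_1+n_2)}{8\kappa}.
\]
The middle term is at most $S$ when $\rho=1$ and at most $3S/4$ when $\rho=0$. Being affine in $\rho$, it is at most $(1-\frac1{4\kappa})S$. The last term is at most $S/(8\kappa)$, so the whole expression is at most $-\Psi_s/(8\kappa)$.

The function $\Psi_s$ is quadratic in $(w,v,y)$ with a Hessian of norm $\mathcal O(1)$. Adding the second moments of the increments, and using (\ref{drift}) and (\ref{lip}), we get
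\[
\Ex^t\Psi_s^{t+1}\le\Big(1-\frac\gamma{4\kappa}\Big)\Psi_s+\mathcal O\Big(\gamma\Delta\sqrt{\Psi_s}+\eta\Psi_s+\gamma^2(\Psi_s+\Delta^2)+\frac{\omega^2}{\gamma^2}\norm e^2\Big).
\]
By Young's inequality, the first error term is at most $\frac\gamma{16\kappa}\Psi_s+\mathcal O(\gamma\Delta^2)$. For small $\omega_1$, the terms $\mathcal O(\eta+\gamma^2)\Psi_s$ are at most $\frac\gamma{16\kappa}\Psi_s$. Finally, $\gamma\Delta^2=\mathcal O(\Psi_f+\gamma\eta^2D_\star^2)$, because $\omega^2/\gamma=1/K\le1$. This proves (\ref{slow}).

\emph{Fast variables.} The increments of $e$ and $\zeta$ are the orthogonal projections of those of $w$ and $z$ onto the vectors with zero mean. Moreover, $\langle e+\zeta,\gamma v\rangle=\omega(\norm e^2-\norm\zeta^2)$. Hence
\[
\Ex^t\Psi_f^{t+1}\le\Psi_f+2\omega(\norm e^2-\norm\zeta^2)-2\beta e^\top Le+2\eta\norm e\,\norm{r-r^\star}+\frac{\norm{d_w}^2+\norm{d_z}^2}{p_{\min}} .
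\]
Put $\Xi:=\gamma^2\Psi_s+\omega^2\Psi_f+\gamma^2\eta^2D_\star^2$. By (\ref{lip}), both $\gamma^2\norm v^2$ and $\eta^2\norm{r-r^\star}^2$ are $\mathcal O(\Xi)$. By the choice of $\beta$, the last fraction is at most
\[
\frac{2\beta^2}{p_{\min}}\norm{Le}^2+\mathcal O(\Xi)\le\beta e^\top Le+\mathcal O(\Xi).
\]
Also, $2\eta\norm e\,\norm{r-r^\star}\le\frac\mu4\norm e^2+\mathcal O(\Xi)$ and $\beta e^\top Le\ge\mu\norm e^2$. Thus
\[
\Ex^t\Psi_f^{t+1}\le(1-2\omega)\Psi_f-\Big(\frac{3\mu}4-4\omega\Big)\norm e^2+\mathcal O(\Xi),
\]
which gives (\ref{fast}) for small $\omega_1$. \QEDB

\head{Proof of Theorem 2}: Set
\[
K:=\frac{32\kappa C_1C_2}{\mu},\qquad\vartheta:=\frac{2C_1\omega^2}{\mu\gamma^2}\ge1,\qquad\Phi:=\Psi_s+\vartheta\Psi_f .
\]
Add $\vartheta$ times (\ref{fast}) to (\ref{slow}). The terms in $\norm{e^t}^2$ cancel. By the choice of $K$, we have $\vartheta C_2\gamma^2=\gamma/(16\kappa)$. The coefficient of $\vartheta\Psi_f^t$ is
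\[
1-\omega+C_1/\vartheta=1-\omega+\mu K^2\omega^2/2 .
\]
Since $\gamma=K\omega^2$, this is at most $1-\gamma/(16\kappa)$ for all $\omega\le\omega_0$, provided that $\omega_0\le\omega_1/K$ is small enough. Consequently,
\[
\Ex^t\Phi^{t+1}\le\Big(1-\frac\gamma{16\kappa}\Big)\Phi^t+\mathcal O(\gamma\eta^2D_\star^2),
\]
and so $\Ex\Phi^t\le e^{-2\delta t}\Phi^0+\mathcal O(\eta^2D_\star^2)$.

With zero initialization, $\Psi_s^0=\mathcal O(D_\star^2)$. Also $\vartheta\Psi_f^0=2\vartheta\norm{w^\circ}^2=\mathcal O(\vartheta\gamma^2D_\star^2)=\mathcal O(D_\star^2)$. Finally,
\[
\norm{w-\one\otimes w^\star}^2=m\norm{\bar w-w^\star}^2+\norm{e+w^\circ}^2=\mathcal O(\Phi+\eta^2D_\star^2).
\]
Since $\eta=\sqrt K\,(32\kappa\delta)^{3/2}$, the theorem follows. \QEDB

\end{document}
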